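\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{property}{Property}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\Sweep}{Sweep}
\DeclareMathOperator{\Split}{Split}
\DeclareMathOperator{\Refit}{Refit}

\title{An Order-Independent Eckart--Young Bound for Rank-Adaptive Truncation of Tubal Tensor Trains}
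\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much of the optimality of the truncated t-SVD can be kept for tubal tensors of arbitrary order $N$, when the transform is a multiple of a unitary matrix. The error bounds of Hot-SVD and of the tubal TT-SVD lose factors $\sqrt N$ and $\sqrt{N-1}$. We show that in the train format the dependence on $N$ can be removed without oversampling, provided that the algorithm chooses the ranks from given thresholds. Up to an arbitrarily small additive tolerance, its error is at most $60$ times that of any tensor whose weighted sum of train ranks is no larger. The algorithm uses polynomially many matrix factorizations and semidefinite programs of polynomial size, even if the input is given as a train. To this end, we introduce matrix potentials on the cuts of a train and prove a capacitary inequality for them. Prescribed ranks can be met in expectation, up to any additive $\delta>0$, with root-mean-square error factor $61$. A prescribed total budget can be met deterministically up to the ranks of one transformed slice. All results include ordinary tensor trains. An example shows that no sequence of SVD truncations has the threshold guarantee with a constant independent of $N$.
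\end{abstract}

\section{Introduction}

The tensor-tensor product \cite{KM,KKA} treats a third-order tensor as a matrix of tubes. Much of its appeal comes from an Eckart--Young theorem. If one discards all singular values below a common threshold in all transformed slices, then the result is optimal among all tensors with the same total number of singular values \cite{KHAN}. This number is called the implicit rank.

There are several extensions of the t-SVD to higher orders. The recursive one \cite{MSL} has factors of the same order as the data. Wang and Yang \cite{WY} introduced Hot-SVD, a tubal version of HOSVD \cite{DDV}, and proved that its truncations are within a factor $\sqrt N$ of the optimum for a tubal tensor of order $N$. The tubal tensor train \cite{ALPC} avoids the large core of Hot-SVD and inherits the factor $\sqrt{N-1}$ of TT-SVD \cite{Ose}. Hoyos and Kileel \cite{HK} extended these bounds to other algebras, and Fahrbach and Ghadiri \cite{FG} showed that $\sqrt N$ is attained by HOSVD and its sequential variant. For ordinary trains, a factor $1+\varepsilon$ can be obtained by enlarging the ranks or by allowing time exponential in the rank \cite{MWZ}. The rank-adaptive methods of \cite{BS,GFFM} again have constants that grow with the order. It is therefore natural to ask whether an efficient higher-order analogue of the thresholded t-SVD must lose a factor that grows with $N$.

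In this paper, we answer this question in the negative for the train format. Let $\rho_n(\cB)$ be the implicit rank of the unfolding that separates the first $n$ modes of $\cB$ from the others. Given thresholds $\lambda_n>0$ and a tolerance $\eta>0$, we compute $\hA$ such that
\begin{equation}\label{eq:main}
\frac{\|\cA-\hA\|^2}{3600}+\sum_{n=1}^{N-1}\lambda_n\rho_n(\hA)
\le \|\cA-\cB\|^2+\sum_{n=1}^{N-1}\lambda_n\rho_n(\cB)+\eta
\quad\text{for every }\cB.
\end{equation}
For $N=2$, the thresholded t-SVD satisfies \eqref{eq:main} with $1$ in place of $3600$. The essential feature is that the ranks have the same coefficients on both sides. It gives the factor $60$ against every competitor that is no larger than the output. To our knowledge, this is the first efficient truncation of tensor trains, tubal or ordinary, with an order-independent factor and no rank oversampling. The constant is not optimized. We also give a simpler randomized method that meets prescribed ranks in expectation with factor $\sqrt{1+2\ln(1/\varepsilon)}$, where $\varepsilon$ is the optimal relative error. For $\varepsilon\ge10^{-3}$ this factor is less than $4$ at every order.

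The proof rests on an exact reformulation: best train approximation is equivalent to minimizing a linear function over a cone of matrix potentials, subject to eigenvalue counts. The left and right potentials together define a positive semidefinite energy. With this energy we can either reduce the ranks of an approximation cheaply or find subspaces that every good approximation must nearly contain. In the second case a convex program improves the approximation.

Several ideas are borrowed from other areas. Inequalities of the form \eqref{eq:main} are called Lagrangian multiplier preserving in combinatorial optimization \cite{JV}. The use of inertia to bound ranks is in the spirit of \cite{vdV}. The duality between our left and right maps is that of \cite{AC}. Proposition \ref{prop:level} adapts Hansson's proof \cite{Han} of Maz'ya's capacitary inequality \cite{Maz} to matrices.

Section \ref{sec:pre} fixes the notation, and Section \ref{sec:pot} develops potentials. Inequality \eqref{eq:main} is proved in Section \ref{sec:main}. Section \ref{sec:ranks} treats prescribed ranks and budgets. The cost is counted in Section \ref{sec:comp}, the example is given in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

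\section{Preliminaries}\label{sec:pre}

We follow the notation of \cite{WY}. The ring $\C_p$ of tubal scalars is $\C^p$ with the product $\mathbf a*\mathbf b=L^{-1}(L(\mathbf a)\odot L(\mathbf b))$. Throughout, $L=cW$ with $W$ unitary and $c\ne0$, $N\ge2$, and $\|\cdot\|$ is the Frobenius norm. The \emph{slices} of $\cA\in\C_p^{I_1\times\cdots\times I_N}$ are the ordinary tensors $A^{(k)}=|c|^{-1}L(\cA)^{(k)}$, $k=1,\ldots,p$. Thus $\|\cA\|^2=\sum_k\|A^{(k)}\|^2$.

For an ordinary tensor $B$ and a cut $1\le n<N$, let $B_{\langle n\rangle}$ be its unfolding of size $(I_1\cdots I_n)\times(I_{n+1}\cdots I_N)$. We write $r_n(B)$ for its rank and $\Pi_n(B)$ for the orthogonal projection onto its column space. These spaces are nested:
\begin{equation}\label{eq:nested}
\Pi_n(B)\preceq\Pi_{n-1}(B)\otimes I .
\end{equation}

\begin{definition}[{cf.\ \cite{ALPC,KHAN}}]
A tubal train is a representation $\cB(i_1,\ldots,i_N)=\mathcal G_1(i_1)*\cdots*\mathcal G_N(i_N)$ by a product of tubal matrices. The implicit train ranks of $\cB$ are $\rho_n(\cB)=\sum_kr_n(B^{(k)})$. For given $\lambda_1,\ldots,\lambda_{N-1}>0$, the sizes of $B$ and $\cB$ are
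\[
|B|=\sum_n\lambda_nr_n(B),\qquad |\cB|=\sum_n\lambda_n\rho_n(\cB).
\]
\end{definition}

Ordinary trains for the $p$ slices give a tubal train after padding with zeros, and conversely. We can therefore work with one slice at a time.

We recall the canonical form of a tensor $A\ne0$ \cite{Vid}. Let $s_n=r_n(A)$. Let $\Sigma_n$ be the diagonal matrix of the $s_n$ nonzero singular values of $A_{\langle n\rangle}$, and let $U_n$ contain the corresponding left singular vectors. Put $U_0=1$, $U_N=\mathrm{vec}(A)/\|A\|$ and $\Sigma_0=\Sigma_N=\|A\|$. By nestedness, $U_n=(U_{n-1}\otimes I)C_n$ for a matrix $C_n$ with orthonormal columns. Its blocks $C_{n,i}\in\C^{s_{n-1}\times s_n}$, $1\le i\le I_n$, satisfy
\begin{equation}\label{eq:can}
\sum_iC_{n,i}^HC_{n,i}=I,\qquad \sum_iC_{n,i}\Sigma_n^2C_{n,i}^H=\Sigma_{n-1}^2 .
\end{equation}
The second identity follows by taking the partial trace of $U_n\Sigma_n^2U_n^H$ over mode $n$. Put $\widetilde C_{n,i}=\Sigma_{n-1}^{-1}C_{n,i}\Sigma_n$ and
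\[
\Phi_n(X)=\sum_iC_{n,i}^HXC_{n,i},\qquad
\Psi_n(Y)=\sum_i\widetilde C_{n,i}Y\widetilde C_{n,i}^H .
\]
Both maps preserve positive semidefiniteness, and by \eqref{eq:can} both send $I$ to $I$. Moreover,
\[
\overline{A(i_1,\ldots,i_N)}=\|A\|\,\widetilde C_{N,i_N}^H\cdots\widetilde C_{1,i_1}^H ,
\]
and this is a canonical form of the conjugate of $A$ with its modes reversed. It has the same matrices $\Sigma_n$, and the roles of $\Phi_n$ and $\Psi_n$ are exchanged.

A \emph{tuple} is a list $X=(X_1,\ldots,X_{N-1})$ of Hermitian matrices of orders $s_1,\ldots,s_{N-1}$. Products, functions and inequalities are taken componentwise. We write
\[
\tr X=\sum_n\tr X_n,\quad \langle X,Y\rangle=\tr(XY),\quad \lambda X=(\lambda_nX_n)_n,\quad \mu(X)=\tr(\lambda X).
\]
In particular, $\mu(I)=|A|$. The symbol $\one\{X>t\}$ denotes a spectral projection, and $\#\{X_n>t\}$ counts eigenvalues with multiplicity. We need the following form of the Schur test.

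\begin{proposition}\label{prop:schur}
Let $T$ be a linear map on a space of Hermitian matrices or tuples that preserves positive semidefiniteness and is self-adjoint for some inner product. If $TZ\preceq aZ$ for some $Z\succ0$, then the operator norm of $T$ is at most $a$.
\end{proposition}
\begin{proof}
Every $X$ satisfies $-bZ\preceq X\preceq bZ$ for some $b$. Then $-ba^mZ\preceq T^mX\preceq ba^mZ$ for all $m$, so every eigenvalue of $T$ has modulus at most $a$.
\end{proof}

\section{Potentials for Tensor Trains}\label{sec:pot}

We fix an ordinary tensor $A\neq0$. We first relate its approximations to potentials, and then introduce the energy.

\begin{definition}
For a tuple $F$, define tuples $G_\ell F$ and $G_rF$ by
\begin{align*}
(G_\ell F)_n&=\Phi_n\big((G_\ell F)_{n-1}\big)+\Sigma_n^{-1}F_n\Sigma_n^{-1},&(G_\ell F)_0&=0,\\
(G_rF)_n&=\Psi_{n+1}\big((G_rF)_{n+1}\big)+\Sigma_n^{-1}F_n\Sigma_n^{-1},&(G_rF)_N&=0.
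\end{align*}
If $F\succeq0$, they are called a left and a right potential on $A$, each of mass $\tr F$.
\end{definition}

Thus $M$ is a left potential if and only if $M_1\succeq0$ and $M_n\succeq\Phi_n(M_{n-1})$ for $1<n<N$. By \eqref{eq:can}, $\tr(\Sigma_n^2\Phi_n(X))=\tr(\Sigma_{n-1}^2X)$. Hence
\begin{equation}\label{eq:mass}
\mass(M)=\tr(\Sigma_{N-1}^2M_{N-1}).
\end{equation}

\begin{proposition}\label{prop:comp}
For any tensor $B$, the tuple $M^B_n=U_n^H(I-\Pi_n(B))U_n$ is a left potential with
\[
0\preceq M^B\preceq I,\qquad \rank(I-M_n^B)\le r_n(B),\qquad \mass(M^B)\le\|A-B\|^2 .
\]
\end{proposition}
\begin{proof}
We have $\Phi_n(M^B_{n-1})=U_n^H(I-\Pi_{n-1}(B)\otimes I)U_n\preceq M_n^B$ by \eqref{eq:nested}. The first two claims are immediate. By \eqref{eq:mass}, the mass is $\|(I-\Pi_{N-1}(B))A_{\langle N-1\rangle}\|^2$, and $I-\Pi_{N-1}(B)$ annihilates $B_{\langle N-1\rangle}$.
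\end{proof}

The converse depends on a fact about matrices. Its proof uses the factorization of Douglas \cite{Dou}.

\begin{proposition}\label{prop:matrix}
Suppose that $Z^HZ\succeq H$, where $H$ is Hermitian with $k$ positive eigenvalues. Then there is a matrix $Q$ with at most $k$ orthonormal columns such that $Z^HQQ^HZ\succeq H$.
\end{proposition}
\begin{proof}
Write $H=H_+-H_-$ for the decomposition into positive and negative parts. Then $S=Z^HZ+H_-\succeq H_+$. With the pseudoinverse $S^\dagger$, put
\[
X=H_+^{1/2}S^\dagger Z^H,\qquad Y=H_+^{1/2}S^\dagger H_-^{1/2}.
\]
The range of $H_+$ lies in that of $S$, so $XZ+YH_-^{1/2}=H_+^{1/2}$. Also, $XX^H+YY^H=H_+^{1/2}S^\dagger H_+^{1/2}\preceq I$. Let the columns of $Q$ be an orthonormal basis of the range of $X^H$. There are at most $k$ of them, and $XQQ^H=X$. Hence
\[
H_+^{1/2}=\begin{pmatrix}X&Y\end{pmatrix}\begin{pmatrix}QQ^HZ\\H_-^{1/2}\end{pmatrix}.
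\]
The first factor is a contraction, which gives $H_+\preceq Z^HQQ^HZ+H_-$.
\end{proof}

\begin{theorem}[Truncation by a potential]\label{thm:sweep}
From a left or right potential $M$ one can compute an orthogonal projection $B=\Sweep(M)$ of $A$ such that
\[
r_n(B)\le\#\{M_n<1\}\quad(1\le n<N),\qquad \|A-B\|^2\le\mass(M).
\]
\end{theorem}
\begin{proof}
By reversing and conjugating $A$, we may assume that $M$ is a left potential. We construct matrices $V_n=(V_{n-1}\otimes I)Q_n$ with orthonormal columns such that $T_n=V_n^HU_n$ satisfies
\begin{equation}\label{eq:inv}
T_n^HT_n\succeq I-M_n .
\end{equation}
Start with $V_0=T_0=1$ and $M_0=0$. Given $T_{n-1}$, put $Z=(T_{n-1}\otimes I)C_n$. Then
\[
Z^HZ=\Phi_n(T_{n-1}^HT_{n-1})\succeq I-\Phi_n(M_{n-1})\succeq I-M_n .
\]
Proposition \ref{prop:matrix} with $H=I-M_n$ gives $Q_n$ with at most $\#\{M_n<1\}$ columns, and $T_n=Q_n^HZ$ satisfies \eqref{eq:inv}. Matrices with no columns are allowed.

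Define $B_{\langle N-1\rangle}=V_{N-1}V_{N-1}^HA_{\langle N-1\rangle}$. The column space of $B_{\langle n\rangle}$ lies in that of $V_n$, which proves the rank bounds. Finally, \eqref{eq:inv} and \eqref{eq:mass} give
\[
\|A-B\|^2=\tr\big(\Sigma_{N-1}^2(I-T_{N-1}^HT_{N-1})\big)\le\mass(M).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:exact}
Together with Proposition \ref{prop:comp}, this gives the exact identity
\[
\min_{r_n(B)\le R_n\ \forall n}\|A-B\|^2
=\min\big\{\mass(M): M\text{ a left potential},\ \#\{M_n<1\}\le R_n\ \forall n\big\}.
\]
In particular, no truncation errors are summed over the cuts. Note also that $\Sweep$ never increases a rank of $A$.
\end{remark}

Next we combine the two directions. Put $G=G_\ell+G_r$, and call $\|F\|_G^2=\langle F,GF\rangle$ the \emph{energy} of $F$.

\begin{proposition}\label{prop:green}
{\rm(i)} If $F\succeq0$, then $(GF)_n\succeq2\Sigma_n^{-1}F_n\Sigma_n^{-1}\succeq0$.

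{\rm(ii)} The map $G$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$. Hence $\langle F,GF'\rangle\le\|F\|_G\|F'\|_G$.

{\rm(iii)} For every tensor $B$ and every tuple $D\succeq0$, we have $\langle D,M^B\rangle\le\sqrt2\,\|D\|_G\,\|A-B\|$.
\end{proposition}
\begin{proof}
(i) This follows from the positivity of $\Phi_n$ and $\Psi_n$.

(ii) At cut $n$ use the inner product $(X,Y)_n=\tr(\Sigma_nX\Sigma_nY)$, with norm $\|\cdot\|_n$. Since $C_{n,i}\Sigma_n=\Sigma_{n-1}\widetilde C_{n,i}$,
\[
(Y,\Phi_nX)_n=(\Psi_nY,X)_{n-1}.
\]
Write $F_n=\Sigma_nX_n\Sigma_n$ and $F_n'=\Sigma_nX_n'\Sigma_n$. Then
\[
\langle F',G_\ell F\rangle=\sum_{m\le n}(X'_n,\Phi_n\cdots\Phi_{m+1}X_m)_n=\langle G_rF',F\rangle .
\]
So $G$ is self-adjoint. The map $\Psi_n\Phi_n$ is self-adjoint, preserves positive semidefiniteness and fixes $I$. By Proposition \ref{prop:schur}, $\|\Phi_nX\|_n\le\|X\|_{n-1}$. For an arbitrary tuple $F$ and $M=G_\ell F$, we obtain
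\[
\langle F,GF\rangle=2\langle F,M\rangle=2\sum_n(M_n-\Phi_nM_{n-1},M_n)_n
\ge\sum_n\big(\|M_n\|_n^2-\|M_{n-1}\|_{n-1}^2\big)\ge0 .
\]

(iii) Write $M^B=G_\ell F$ with $F\succeq0$. Since $M^B\preceq I$, we have $\|F\|_G^2=2\langle F,M^B\rangle\le2\tr F\le2\|A-B\|^2$. Now use $M^B\preceq GF$ and (ii).
\end{proof}

The next proposition controls the truncations at all levels of $GF$ at once. Bounding each level separately would lose a logarithm.

\begin{proposition}[Capacitary inequality]\label{prop:level}
Let $F',F''\succeq0$ and $Y=G(F'+F'')$. One can compute a random tensor $B$, taking at most $1+\sum_ns_n$ values, each an output of $\Sweep$, such that
\[
\E\big(|A|-|B|\big)\ge\tfrac12\,\mu\big(\min(Y,1)^2\big),\qquad
\E\|A-B\|^2\le8\big(\|F'\|_G^2+\tr F''\big).
\]
\end{proposition}
\begin{proof}
For $0<t<1$, let $P_t=\one\{Y>t\}$ and
\begin{equation}\label{eq:cap}
\kappa(t)=\min\{\tr F: F\succeq0,\ P_t(GF)P_t\succeq P_t\}.
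\end{equation}
We read the last constraint on the range of $P_t$. The point $F_n=\Sigma_n^2$ is strictly feasible, so semidefinite duality gives
\[
\kappa(t)=\max\{\tr D: D=P_tDP_t\succeq0,\ GD\preceq I\}.
\]
Choose a minimizer $F_t$ and a maximizer $D_t$ that depend only on $P_t$. They are piecewise constant in $t$. Put
\[
J=\int_0^12t\,\kappa(t)\,dt,\qquad \bar D=\int_0^1D_t\,dt .
\]
Since $GD_u\preceq I$ for every $u$, we have $G\bar D\preceq I$ and
\[
\|\bar D\|_G^2=2\int_0^1\!\!\int_0^t\langle D_t,GD_u\rangle\,du\,dt\le J .
\]
The support of $D_t$ gives $\langle D_t,Y\rangle\ge t\kappa(t)$. Therefore
\[
\frac J2\le\langle\bar D,GF'\rangle+\langle G\bar D,F''\rangle
\le\sqrt J\,\|F'\|_G+\tr F''
\le\frac J4+\|F'\|_G^2+\tr F'',
\]
that is, $J\le4(\|F'\|_G^2+\tr F'')$.

Now consider the potentials $M=2G_\ell F_t$ and $M'=2G_rF_t$, both of mass $2\kappa(t)$. The quadratic form of $M_n+M'_n$ is at least $2$ on unit vectors in the range of $(P_t)_n$. No such vector can lie in the ranges of both $\one\{M_n<1\}$ and $\one\{M'_n<1\}$. Counting dimensions gives
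\[
\#\{M_n\ge1\}+\#\{M'_n\ge1\}\ge\rank(P_t)_n .
\]
Let $B_t$ be whichever of $\Sweep(M)$ and $\Sweep(M')$ has smaller size. By Theorem \ref{thm:sweep},
\[
|A|-|B_t|\ge\tfrac12\mu(P_t),\qquad\|A-B_t\|^2\le2\kappa(t).
\]
Draw $t$ with density $2t$ and take $B=B_t$. Since $\int_0^12tP_t\,dt=\min(Y,1)^2$, both bounds follow.
\end{proof}

For a matrix, the least squared error per unit of rank saved is the square of the smallest nonzero singular value. For a train, one eigenvalue determines the corresponding quantity within an absolute factor.

\begin{property}[smallest singular value of a train]
Let $\varrho$ be the largest eigenvalue of $Z\mapsto G(\lambda Z)$. Then
\[
\frac{\varrho}{16}\le\sup_{B\ne A}\frac{|A|-|B|}{\|A-B\|^2}\le2\varrho .
\]
\end{property}
\begin{proof}
The map is self-adjoint for the inner product $\mu(ZZ')$, so $\|\lambda Z\|_G^2\le\varrho\mu(Z^2)$. Propositions \ref{prop:comp} and \ref{prop:green}(iii), with $D=\lambda M^B$, give $|A|-|B|\le\mu((M^B)^2)\le2\varrho\|A-B\|^2$.

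By the Perron--Frobenius theorem for cones, $\varrho$ has an eigenvector $Z\succeq0$. Scale it so that $Y=\varrho Z\preceq I$, and apply Proposition \ref{prop:level} with $F'=\lambda Z$ and $F''=0$. The mean saving is at least $\mu(Y^2)/2$, and the mean squared error is at most $8\mu(Y^2)/\varrho$.
\end{proof}

\section{Order-Independent Truncation of Tubal Tensors}\label{sec:main}

For comparison, we first quote the classical bound.

\begin{theorem}[TT-SVD, \cite{Ose}]\label{thm:tt}
Let $\tau_n$ be the sum of the squared singular values of $A_{\langle n\rangle}$ beyond the $R_n$ largest. TT-SVD returns $B$ with $r_n(B)\le R_n$ and $\|A-B\|^2\le\sum_n\tau_n$. Its error is thus at most $\sqrt{N-1}$ times the optimal one.
\end{theorem}

Our main result is the following.

\begin{theorem}[Order-independent Eckart--Young bound]\label{thm:main}
Let $L=cW$ with $W$ unitary and $c\neq0$. Let $\cA\in\C_p^{I_1\times\cdots\times I_N}$, $\lambda_1,\ldots,\lambda_{N-1}>0$ and $\eta>0$. Apply Algorithm \ref{alg:main} to each slice with tolerance $\eta/p$. The resulting tubal train $\hA$ satisfies
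\[
\frac{\|\cA-\hA\|^2}{3600}+|\hA|\le\|\cA-\cB\|^2+|\cB|+\eta
\]
for every $\cB\in\C_p^{I_1\times\cdots\times I_N}$. In particular,
\[
\|\cA-\hA\|\le60\Big(\min_{|\cB|\le|\hA|}\|\cA-\cB\|^2+\eta\Big)^{1/2}.
\]
In each slice, the train ranks of $\hA$ are at most those of $\cA$.
\end{theorem}

\begin{algorithm}[t]
\caption{Rank-adaptive truncation of one slice $(A,\lambda,\eta)$}\label{alg:main}
\begin{algorithmic}
\STATE If $A=0$, return $0$. Otherwise set $A_0\leftarrow A$.
\STATE $m\leftarrow$ the least nonnegative integer with $0.88^m|A|\le\eta$
\FOR{$j=0,\ldots,m-1$}
\STATE $(K,A_j')\leftarrow\Split(A_j,60\lambda)$ \hfill(Proposition \ref{prop:split})
\STATE $A_{j+1}\leftarrow\Refit(A,K,\lambda)$ \hfill(Proposition \ref{prop:refit})
\ENDFOR
\RETURN the tensor $B\in\{A_0',\ldots,A_{m-1}',A_m\}$ that minimizes $|B|+\|A-B\|^2/3600$
\end{algorithmic}
\end{algorithm}

We now construct the two subroutines. For orthogonal projections $K_n$ on $\C^{I_1\cdots I_n}$, $1\le n<N$, put
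\[
|K|=\sum_n\lambda_n\rank K_n,\qquad
\Delta(K,B)=\sum_n\lambda_n\big\|K_n(I-\Pi_n(B))K_n\big\|^2 .
\]
The number $\Delta(K,B)$ measures how far the ranges of the $K_n$ are from lying in the column spaces of $B$.

\begin{proposition}\label{prop:split}
For any $A$, one can compute projections and a tensor $(K,A')=\Split(A,\lambda)$, with $r_n(A')\le r_n(A)$, such that

{\rm(i)} $\Delta(K,B)\le4\|A-B\|^2$ for every tensor $B$;

{\rm(ii)} $|A'|+\frac1{50}\|A-A'\|^2\le\frac23|A|+\frac13|K|$.
\end{proposition}
\begin{proof}
If $A=0$, take $K=0$ and $A'=0$. Otherwise, let $\omega(x)=x/(1+x)$ and define tuples
\[
X^{[0]}=G(\lambda I),\qquad X^{[k+1]}=G\big(\lambda\,\omega(X^{[k]})\big).
\]
They are positive definite by Proposition \ref{prop:green}(i). We have $X^{[1]}\preceq X^{[0]}$ because $\omega\le1$. Both $G$ and $\omega(X)=I-(I+X)^{-1}$ preserve the semidefinite order, so the whole sequence is decreasing.

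Put $\varphi_k=\mu(\min(X^{[k]},1)^2)$. Stop at the first $k$ for which
\[
\varphi_{k+1}<\min_n\lambda_n\qquad\text{or}\qquad\varphi_{k+1}\ge\tfrac{24}{25}\varphi_k .
\]
Since $\varphi_0\le|A|$, this takes $O(1+\log(|A|/\min_n\lambda_n))$ steps. Set
\[
X=X^{[k]},\qquad Y=X^{[k+1]},\qquad P=\one\{Y\le1\},\qquad K_n=U_nP_nU_n^H .
\]

(i) On tuples with $Z=PZP$, consider the map $TZ=P\,G(\lambda Z)\,P$. It preserves positive semidefiniteness and is self-adjoint for $\mu(ZZ')$. The tuple $PY$ is positive definite on the range of $P$, and $PY\preceq2\omega(Y)$. Hence
\[
T(PY)\preceq2PX^{[k+2]}P\preceq2PY .
\]
Proposition \ref{prop:schur} gives $\|\lambda Z\|_G^2=\mu(Z\,TZ)\le2\mu(Z^2)$. Take $Z=PM^BP$, for which $\mu(Z^2)=\Delta(K,B)$. By Proposition \ref{prop:green}(iii),
\[
\mu(Z^2)=\langle\lambda Z,M^B\rangle\le2\sqrt{\mu(Z^2)}\,\|A-B\| .
\]
This proves (i).

(ii) Note that $\varphi_{k+1}\ge\mu(I-P)=|A|-|K|$. If $\varphi_{k+1}<\min_n\lambda_n$, then $P=I$, and $A'=A$ suffices. Otherwise, put
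\[
F'=\lambda\,\omega(X)\one\{X\le1\},\qquad F''=\lambda\,\omega(X)\one\{X>1\}.
\]
Then $Y=G(F'+F'')$ and $GF'\preceq Y\preceq X$. Thus
\[
\|F'\|_G^2+\tr F''\le\mu\big(X^2\one\{X\le1\}\big)+\mu\big(\one\{X>1\}\big)=\varphi_k\le\tfrac{25}{24}\varphi_{k+1}.
\]
The random tensor of Proposition \ref{prop:level} satisfies
\[
\E\Big(|A|-|B|-\tfrac1{50}\|A-B\|^2\Big)\ge\Big(\tfrac12-\tfrac8{50}\cdot\tfrac{25}{24}\Big)\varphi_{k+1}
=\tfrac13\varphi_{k+1}\ge\tfrac13\big(|A|-|K|\big).
\]
Let $A'$ be a value of $B$ that maximizes the expression under the expectation.
\end{proof}

Repeating $\Split$ alone would let the errors accumulate. The second subroutine prevents this by returning to the original tensor. It does not require the projections $K_n$ to be nested.

\begin{proposition}\label{prop:refit}
For any $A\ne0$ and any orthogonal projections $K_n$, one can compute $A^+=\Refit(A,K,\lambda)$, with $r_n(A^+)\le r_n(A)$, such that for every tensor $B$,
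\[
|A^+|+\tfrac16\|A-A^+\|^2\le|K|+\|A-B\|^2+\tfrac{36}{25}\big(|B|-|K|+\Delta(K,B)\big).
\]
\end{proposition}
\begin{proof}
Let the columns of $E_n$ be an orthonormal basis of $\ker(K_nU_n)\subseteq\C^{s_n}$. This subspace has codimension at most $\rank K_n$. Let $M$ minimize the convex function
\begin{equation}\label{eq:refit}
f(M)=\mass(M)+\tfrac{36}{25}\sum_n\lambda_n\big\|E_n^H(I-M_n)E_n\big\|^2
\end{equation}
over all left potentials on $A$. A minimizer exists because potentials of bounded mass form a compact set. Put $A^+=\Sweep(6M)$. By Theorem \ref{thm:sweep} and Cauchy interlacing,
\begin{align*}
r_n(A^+)\le\#\{I-M_n>\tfrac56\}
&\le\rank K_n+\#\{E_n^H(I-M_n)E_n>\tfrac56\}\\
&\le\rank K_n+\tfrac{36}{25}\|E_n^H(I-M_n)E_n\|^2 .
\end{align*}
Also $\|A-A^+\|^2\le6\mass(M)$. So the left side of the claim is at most $|K|+f(M)\le|K|+f(M^B)$.

It remains to bound $f(M^B)$. Write $\Pi=\Pi_n(B)$. The columns of $U_nE_n$ are orthonormal and lie in the range of $I-K_n$. Therefore
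\begin{align*}
\|E_n^H(I-M_n^B)E_n\|^2&\le\|(I-K_n)\Pi(I-K_n)\|^2\\
&=r_n(B)-2\tr(K_n\Pi)+\tr(K_n\Pi K_n\Pi)\\
&=r_n(B)-\rank K_n+\|K_n(I-\Pi)K_n\|^2 .
\end{align*}
Multiply by $\lambda_n$, sum over $n$, and use $\mass(M^B)\le\|A-B\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Sizes and squared errors add over the slices, so it suffices to treat one slice $A\ne0$ with tolerance $\eta$. Fix a competitor $B$, and put
\[
e=\|A-B\|^2,\qquad v=|B|+e,\qquad e_j=\|A-A_j\|^2,
\]
\[
x_j=|A_j|+\frac{e_j}6-v,\qquad y_j=|A_j'|+\frac{\|A-A_j'\|^2}{3600}-v .
\]
We must show that $x_m\le\eta$ or that some $y_j\le\eta$.

Consider round $j$. We apply Proposition \ref{prop:split} to $A_j$ with thresholds $60\lambda$ and divide its conclusions by $60$. In terms of $\lambda$, they read
\begin{gather}
\Delta(K,B)\le\tfrac1{15}\|A_j-B\|^2\le\tfrac1{15}\big(\tfrac43e_j+4e\big),\label{eq:s1}\\
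|A_j'|+\tfrac1{3000}\|A_j-A_j'\|^2\le\tfrac23|A_j|+\tfrac13|K| .\label{eq:s2}
\end{gather}
Since $(a+b)^2/3600\le a^2/600+b^2/3000$, the triangle inequality and \eqref{eq:s2} give
\begin{equation}\label{eq:y}
y_j\le\tfrac23|A_j|+\tfrac13|K|+\tfrac1{600}e_j-v .
\end{equation}
Proposition \ref{prop:refit} and \eqref{eq:s1} give
\begin{equation}\label{eq:x}
x_{j+1}\le0.44\big(|B|-|K|\big)+0.128\,e_j+0.384\,e\le0.44\big(v-|K|\big)+0.128\,e_j .
\end{equation}
Add $1.32$ times \eqref{eq:y} to \eqref{eq:x}. The terms in $|K|$ cancel, and we obtain
\begin{equation}\label{eq:rec}
x_{j+1}+1.32\,y_j\le0.88\big(|A_j|-v\big)+0.1302\,e_j\le0.88\,x_j .
\end{equation}
Thus either some $y_j\le0$, or $x_m\le0.88^mx_0\le0.88^m|A|\le\eta$. The output does not depend on $B$, so the inequality holds for all $B$ at once. Neither subroutine increases a rank, which proves the last claim.
\end{proof}

\section{Truncation with Prescribed Budgets and Ranks}\label{sec:ranks}

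In Theorem \ref{thm:main} the thresholds determine the ranks. This section derives three bounds in which the size or the ranks are given in advance. The first uses the tubal structure: the slices share a budget, and only one slice causes an excess. Its proof follows the bisection argument of \cite{JV}.

\begin{theorem}[Error bound for a total budget]
Given $\cA$, $\lambda$, $R\ge0$ and $\eta>0$, one can compute $\hA$ with
\[
|\hA|\le R+\max_k|A^{(k)}|,\qquad
\|\cA-\hA\|^2\le3600\Big(\min_{|\cB|\le R}\|\cA-\cB\|^2+2\eta\Big).
\]
This takes $O\big(\log(2+R\|\cA\|^2/(\eta\min_n\lambda_n))\big)$ applications of Theorem \ref{thm:main}.
\end{theorem}
\begin{proof}
If $|\cA|\le R$, return $\cA$. Otherwise, let $\cB_\theta$ be the output of Theorem \ref{thm:main} for the thresholds $\theta\lambda$. At the endpoints $\theta=0$ and $\theta=\|\cA\|^2/\min_n\lambda_n$, take $\cB_\theta=\cA$ and $\cB_\theta=0$, respectively. These choices also satisfy the inequality of that theorem in every slice. Bisection gives $\theta<\theta'$ with
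\[
(\theta'-\theta)R\le\eta,\qquad|\cB_\theta|>R\ge|\cB_{\theta'}| .
\]
Replace the slices of $\cB_\theta$ by those of $\cB_{\theta'}$ one at a time. Let $\hA$ be the last tensor in this sequence whose size exceeds $R$. One replacement lowers the size by at most $\max_k|A^{(k)}|$, which proves the first bound. If $|\cB|\le R$, summing the inequalities for the slices gives
\[
\frac{\|\cA-\hA\|^2}{3600}+\theta|\hA|\le\|\cA-\cB\|^2+\theta'R+\eta .
\]
Since $|\hA|>R$, the second bound follows.
\end{proof}

For fixed dimensions $I_n$ and fixed $\lambda$, the excess per slice is $O(1/p)$.

Now fix integers $R_1,\ldots,R_{N-1}\ge0$. Let $\cA^*$ be a best approximation of $\cA$ subject to $\rho_n(\cA^*)\le R_n$ for all $n$, and put $e^*=\|\cA-\cA^*\|^2$. When $R_n=pr_n$, the competitors include all tubal trains with t-ranks at most $r_n$. The next proof uses the drift argument of \cite{Nee}.

\begin{theorem}[Error bound for prescribed mean ranks]
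Let $S=\sum_n\rho_n(\cA)^2$ and $\delta>0$. With $\lceil205NS/\delta^2\rceil$ applications of Theorem \ref{thm:main}, one can compute a random $\hA$ such that
\[
\E\,\rho_n(\hA)\le R_n+\delta\quad(1\le n<N),\qquad
\big(\E\|\cA-\hA\|^2\big)^{1/2}\le61\,\|\cA-\cA^*\| .
\]
\end{theorem}
\begin{proof}
By Remark \ref{rem:exact}, we may assume that $R_n\le\rho_n(\cA)$. Pool the squared singular values at cut $n$ from all slices, and let $\tau_n$ be the sum of all but the $R_n$ largest. Put $\tau=\max_n\tau_n$. The Eckart--Young theorem and Theorem \ref{thm:tt}, applied to the slices, give $\tau\le e^*\le N\tau$. If $\tau=0$, return $\cA$.

Otherwise let $\alpha=\tau/(100S)$, $T=\lceil205NS/\delta^2\rceil$ and $q^0=0\in\mathbb R^{N-1}$. For $t=0,\ldots,T-1$, let $\cB_t$ be the output for the thresholds $\alpha(q_n^t+1)$ and the tolerance $\alpha S$. Put
\[
g_n^t=\rho_n(\cB_t)-R_n,\qquad q_n^{t+1}=\max(q_n^t+g_n^t,0).
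\]
We have $|g_n^t|\le\rho_n(\cA)$, so $\sum_n|g_n^t|\le S$ and $\|g^t\|^2\le S$. Theorem \ref{thm:main} with $\cB=\cA^*$ yields
\[
\frac{\|\cA-\cB_t\|^2}{3600}+\alpha\,q^t\cdot g^t\le e^*+2\alpha S .
\]
Since $\|q^{t+1}\|^2\le\|q^t\|^2+2q^t\cdot g^t+S$, summation gives
\[
\sum_{t<T}\frac{\|\cA-\cB_t\|^2}{3600}+\frac\alpha2\|q^T\|^2\le T\big(e^*+\tfrac52\alpha S\big)\le1.025\,Te^* .
\]
Let $\hA=\cB_t$ with $t$ uniform. Its mean squared error is at most $3690e^*\le61^2e^*$. Moreover, $\|q^T\|^2\le205NST$, and so $\E g_n^t\le q_n^T/T\le\delta$.
\end{proof}

The last method needs just one semidefinite program and one sweep per slice.

\begin{theorem}[Error bound for a single randomized sweep]
Suppose that $\|\cA-\cA^*\|=\varepsilon\|\cA\|>0$. One can compute a random $\hA$ with
\[
\E\,\rho_n(\hA)\le R_n\quad(1\le n<N),\qquad
\E\|\cA-\hA\|^2\le\Big(1+2\ln\frac1\varepsilon\Big)\|\cA-\cA^*\|^2 .
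\]
\end{theorem}
\begin{proof}
Minimize $\sum_k\mass(M^{(k)})$ over left potentials $M^{(k)}\preceq I$ on the nonzero slices, subject to $\sum_k\tr(I-M_n^{(k)})\le R_n$ for all $n$. By Proposition \ref{prop:comp}, the minimum is at most $e^*$. Draw $t$ uniformly from $(0,1)$ and replace slice $k$ by $\Sweep(M^{(k)}/t)$. The rank bounds follow from
\[
\int_0^1\#\{M_n^{(k)}<t\}\,dt=\tr(I-M_n^{(k)}).
\]
Each sweep is an orthogonal projection, so the squared error is at most $\min(\|\cA\|^2,e^*/t)$. The integral of this function over $(0,1)$ is $e^*(1+\ln(\|\cA\|^2/e^*))$.
\end{proof}

\section{Computational Complexity}\label{sec:comp}

We count arithmetic operations, with dense factorizations at their usual cubic cost, and calls to a semidefinite solver. Rounding errors and bit complexity are not analyzed. A dense input is first converted into exact trains by TT-SVD. Suppose that a slice is a train with ranks at most $s$, and let $I_{\max}=\max_nI_n$. Algorithm \ref{alg:main} then performs the following operations.

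1. A canonical form, an application of $G$, a sweep, and the distance between two trains each take $O(NI_{\max}s^3)$ flops. The matrices $U_n$ and $K_n$ are never formed. $\Refit$ needs only the inner products between the left bases of $A$ and $A_j$, which follow from a recursion like that for $T_n$.

2. $\Split$ applies $G$ at most $O(1+\log(|A|/\min_n\lambda_n))$ times. It solves at most $Ns$ programs \eqref{eq:cap}, and each is followed by two sweeps.

3. $\Refit$ solves one program \eqref{eq:refit} and performs one sweep.

4. There are $O(\log(2+|A|/\eta))$ rounds, and no rank ever exceeds $s$.

Each program is strictly feasible. It has $O(Ns^2)$ real variables, $O(N)$ semidefinite constraints of order at most $s$, and a linear or convex quadratic objective. Exact solutions are not needed. Suppose that every solver call returns a feasible point within $\xi$ of the optimum. Then \eqref{eq:s2} gains at most $2\xi/3000$ and \eqref{eq:x} gains at most $\xi$. Hence \eqref{eq:rec} gains at most $2\xi$, and the tolerance for the slice increases by at most $2\xi/0.12<17\xi$.

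\section{An Example}\label{sec:ex}

We show that the freedom to choose the ranks does not by itself explain Theorem \ref{thm:main}. An \emph{SVD truncation} replaces one unfolding $B_{\langle n\rangle}$ of the current tensor by a best approximation of lower rank. TT-SVD with any ranks is a sequence of such steps.

\begin{proposition}
For each $N\ge3$ there are a tensor $A$ and thresholds $\lambda$ with the following property. If $\widehat A$ is obtained from $A$ by any sequence of SVD truncations and $0<C\le(N-1)/12$, then
\[
\frac{\|A-\widehat A\|^2}{C}+|\widehat A|\ge\min_B\big(\|A-B\|^2+|B|\big)+2 .
\]
\end{proposition}
\begin{proof}
Let $z,h,d_1,\ldots,d_N$ be orthonormal. Choose $w_{n,i}\in(1,2)$ that, together with $1$, are linearly independent over $\mathbb Q$. Put $\lambda_n=4/(N-1)$ and
\[
A=\sqrt2\,z^{\otimes N}+\sum_{n=1}^{N-1}\sum_{i=1}^N\sqrt{w_{n,i}}\;h^{\otimes(n-1)}\otimes d_i\otimes d_i\otimes h^{\otimes(N-n-1)} .
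\]
At cut $m$, form the following groups of terms: the term in $z$; each single term $(m,i)$; all terms with $n<m$; and all terms with $n>m$. Each nonempty group has rank one. Different groups have orthogonal row spaces, orthogonal column spaces and different norms. This remains true after terms are deleted. Hence every SVD truncation deletes the lightest groups at its cut.

Suppose that $k$ terms of the double sum have been deleted, so that $\|A-\widehat A\|^2\ge k$. The single groups account for a drop of $k$ in $\sum_mr_m$. The group with $n<m$ disappears only if all $N$ terms with $n=m-1$ are deleted, and similarly for $n>m$. These groups account for a drop of at most $2k/N$. The term in $z$ can be deleted at cut $m$ only if all $N$ terms $(m,i)$ are deleted too, and it then accounts for $N-1\le k$. The total drop is at most $3k$. Therefore the left side of the claim is at least $k/C+|A|-12k/(N-1)\ge|A|$.

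On the other hand, deleting only the term in $z$ gives a tensor $B$ with $\|A-B\|^2+|B|=|A|-2$.
\end{proof}

\section{Conclusions}\label{sec:con}

We proved that the optimality of the thresholded t-SVD extends to tubal trains of every order with an absolute constant and no oversampling. The main tools were an exact description of train approximation by potentials and a capacitary inequality for their energy.

The results have three limitations. Size is measured by a weighted sum of ranks, not by the number of stored entries. Ranks prescribed at every cut are met only in the mean. The proof uses the linear ordering of the cuts, so it does not improve the factor $\sqrt N$ for the Tucker format of Hot-SVD. It remains open to find the best constant in \eqref{eq:main} and to replace the semidefinite programs by a small number of sweeps.

\end{document}
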